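\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{Theo}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Coro}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\begin{document}

\title{The solution path of the PC-algorithm can be exponentially long}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the skeleton returned by the PC-algorithm for Gaussian data
changes with the significance level $\alpha$. With $p$ variables, at most
$p^22^{p-3}$ different skeletons can occur. We construct a distribution for
which at least $2^p/(4p)$ do occur, with probability tending to one for
fixed $p$ and sample size $n\to\infty$. This holds for every order of the
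tests and for the order-independent variant of the algorithm. In the same
regime, where the algorithm is known to be consistent, its output can
alternate exponentially often between the true skeleton and a graph that
misses almost all true edges. Huge samples are not essential: for the
original algorithm with lexicographic order, and a model with nearly
collinear variables, $n$ of order $p^3$ yields $2^{p/2-1}$ skeletons with
probability tending to one. Slightly randomizing the critical values makes
the expected number of skeletons polynomial on compact ranges of $\alpha$.
\end{abstract}

\section{Introduction}

The PC-algorithm \cite{sgs} estimates the skeleton of a directed acyclic
graph (DAG) by deleting an edge whenever a test finds its endpoints
conditionally independent. Kalisch and B\"uhlmann \cite{kb} proved that it
is consistent for sparse high-dimensional Gaussian DAGs if the significance
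level $\alpha$ is chosen suitably. Their choice depends on an unknown lower
bound for the non-zero partial correlations. They therefore supplement the
theorem by simulations with $0.001\le\alpha\le0.3$. From these they argue
that the output depends little on $\alpha$, and that increasing $\alpha$
buys more edges at some cost in reliability. We ask how much of this could
be added to their theorem.

The output need not be monotone in $\alpha$, because deleting one edge also
removes conditioning sets which might have deleted another. This
interaction is well known \cite{sgs}. Colombo and Maathuis \cite{cm} showed
that it makes the output depend on the order of the variables, and their
stable version removes that dependence. Other work attaches p-values to the
edges \cite{ssv}, searches for a good $\alpha$ by Bayesian optimization
\cite{cordoba}, or measures how restrictive the assumptions of \cite{kb}
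are \cite{uhler}. We know of no earlier superpolynomial lower bound for the
length of the solution path, that is, the number of different skeletons
obtained from one data set as $\alpha$ varies.

The closest results concern convex estimators. Exponentially long paths
were constructed by G\"artner, Jaggi and Maria \cite{gjm} for support vector
machines and by Mairal and Yu \cite{my} for the Lasso, whose worst case is
exactly $(3^p+1)/2$ linear pieces. Li and Singer \cite{ls} showed that the
Lasso path becomes polynomial under a random perturbation of the data. We
take from these papers the question and the use of widely separated scales.
Our mechanism is different: we make the PC-algorithm compute the binary
expansion of its own threshold and store the digits in the adjacency set of
one node.

We prove that the trivial upper bound for the length, one more than the
number of possible tests, is attained up to a factor $p^3$. If conditioning
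sets have size at most a fixed $m$, it is attained up to a constant factor
by the stable and the lexicographic version. We also show that the set of
$\alpha$ giving the correct skeleton can have exponentially many connected
components. These results are for fixed $p$ and large $n$, where all
assumptions of \cite{kb} hold. A second construction, for the lexicographic
version only, needs $n$ of order $p^3$ and works at customary values of
$\alpha$. It violates the regularity condition of \cite{kb} on partial
correlations. None of this contradicts the simulations in \cite{kb}, which
concern averages over one random model.

\section{The solution path}

\subsection{Definitions and preliminaries}

We observe $n$ independent copies of a non-degenerate Gaussian vector in
$\R^p$. The partial correlation of nodes $i$ and $j$ given a set $C$ is
$\rho_{i,j|C}$, and $\hat\rho_{i,j|C}$ is its sample version. The
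distribution is faithful to a DAG if $\rho_{i,j|C}=0$ exactly when $C$
d-separates $i$ and $j$. For every DAG, almost all values of the edge
coefficients and error variances give a faithful distribution
\cite[Th.~3.2]{sgs}.

Put $z(\alpha)=\Phi^{-1}(1-\alpha/2)$. The test of $i,j$ given $C$
\emph{accepts} if
\begin{equation}\label{test}
\sqrt{n-|C|-3}\,|\artanh\hat\rho_{i,j|C}|\le z(\alpha),
\end{equation}
and it rejects otherwise. In the population version with threshold $\tau$,
it accepts if $|\rho_{i,j|C}|\le\tau$.

\subsection{The PC-algorithm and its path}

\begin{center}\textbf{The PC($m$)-algorithm}\end{center}
\begin{enumerate}
\item Start from the complete undirected graph.
\item At each level $\ell=0,\ldots,m$, visit every ordered pair $(i,j)$ once.
If $i$ and $j$ are still adjacent and the test accepts for some
$C\subseteq adj(i)\setminus\{j\}$ with $|C|=\ell$, delete the edge.
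\end{enumerate}
We say that these tests are run \emph{from} $i$. The PC-algorithm is the
case $m=\min(p-2,n-4)$. The stopping rule in \cite{kb} only skips levels at
which nothing is left to test.

In a \emph{sequential} version, $adj(i)$ is the current adjacency set, and
the pairs are visited in an arbitrary order not depending on $\alpha$. The
\emph{lexicographic} version is the sequential one with order
$(1,2),(1,3),\ldots,(1,p),(2,1),\ldots$ In the \emph{stable} version
\cite{cm}, $adj(i)$ is the adjacency set at the start of the level. ``Every
version'' refers to all of these.

\begin{Def}
For an interval $I\subseteq(0,1)$, let $N_m(I)$ be the number of different
graphs that the PC($m$)-algorithm returns on the given data for
$\alpha\in I$. We omit $m$ for the PC-algorithm, and $I$ if $I=(0,1)$.
\end{Def}

\begin{Proposition}\label{upper}
For every version and every data set,
\[
N_m\le1+\binom p2\sum_{\ell=0}^m\binom{p-2}{\ell}.
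\]
Hence $N\le p^22^{p-3}$ for $p\ge3$, and $N_m=O(p^{m+2})$ for fixed $m$.
\end{Proposition}
Proof: The output is determined by the set of accepting tests, and each
test changes its decision at most once as $\alpha$ grows.\hfill$\Box$

\section{Lower bounds for the length of the path}

The consistency theorem of \cite{kb} is proved under four conditions.
\begin{enumerate}
\item[(A1)] The distribution is Gaussian and faithful to a DAG.
\item[(A2)] There are $O(n^a)$ nodes, for some $a<\infty$.
\item[(A3)] The maximal degree is $O(n^{1-b})$, for some $0<b\le1$.
\item[(A4)] Non-zero partial correlations have absolute values in $[c_n,M]$,
where $M<1$ and $c_n^{-1}=O(n^d)$ with $d<b/2$.
\end{enumerate}
For a fixed distribution and $n\to\infty$, (A1) implies the other three.
So in the next two theorems some sequence $\alpha_n$ makes the PC-algorithm
consistent.

\begin{Theo}\label{long}
\begin{enumerate}
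\item[(a)] For each $p\ge4$ there is a distribution on $\R^p$ satisfying (A1)
such that, for every version,
\[
\PP[N\ge2^p/(4p)]\to1\quad(n\to\infty).
\]
\item[(b)] Let $m\ge0$, $p\ge(m+2)^2$ and $k=\lfloor p/(m+2)\rfloor$. There is
a distribution on $\R^p$ satisfying (A1) such that, for the stable and the
lexicographic version,
\[
\PP\Big[N_m\ge k\binom{k-1}{m+1}\Big]\to1\quad(n\to\infty).
\]
\end{enumerate}
Moreover, for any non-empty open interval $I\subseteq(0,1)$ and all
sufficiently large $n$, there are data sets on which $N(I)$ and $N_m(I)$,
respectively, satisfy these bounds.
\end{Theo}

The proofs for this section are in section \ref{proofs}. Together with
Proposition \ref{upper}, the theorem shows that the worst-case length is
$2^{p+O(\log p)}$ in (a), and of exact order $p^{m+2}$ for fixed $m$ in (b).
In (a), the neighbors of a single node run through all subsets of a set of
$p-1-\lceil\log_2p\rceil$ nodes.

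A long path would be harmless if all graphs on it were about equally good,
or if the good ones were found next to each other. Neither is guaranteed.

\begin{Theo}\label{alternate}
Let $0<\eta<1$, $p\ge32/\eta$ and $k=\lfloor\eta p/16\rfloor$. There are a DAG
on $p$ nodes, a faithful Gaussian distribution, and non-random levels
$\alpha_{n,1}<\cdots<\alpha_{n,2^k}$ such that the following holds for every
version, with probability tending to one as $n\to\infty$. For all even $j$,
the PC-algorithm at level $\alpha_{n,j}$ returns the true skeleton. For all
odd $j$, it finds at most a fraction $\eta$ of the true edges.
\end{Theo}

In particular, the set of $\alpha$ giving the true skeleton has at least
$2^{k-1}$ connected components.

\medskip\noindent
\textbf{Remark 1.} These constructions use exponentially close thresholds,
so our argument needs $n$ at least exponential in $k$, or in $p$ for Theorem
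\ref{long}(a). In the statements about random data, the relevant $\alpha$
decay exponentially in $n$. So does the choice $2(1-\Phi(n^{1/2}c_n/2))$ of
\cite{kb} for a fixed distribution.

\medskip
One might expect that noise of order $n^{-1/2}$ destroys such fine structure
at moderate sample sizes. It need not, because different tests can share
almost the same noise.

\begin{Theo}\label{robust}
There is an absolute constant $C_0$ with the following property. Let
$k\to\infty$, $p=2k+2$ and $n\ge C_0k^3$. Let $z_1<z_2\le\sqrt k$, possibly
depending on $k$, with $z_1$ positive and bounded away from zero, and put
$I=\{\alpha:z_1<z(\alpha)<z_2\}$. Then there are Gaussian distributions on
$\R^p$, depending on $n,k,z_1,z_2$ and faithful to a DAG with $5k+1$ edges,
such that the lexicographic version satisfies
\[
\PP[N(I)\ge2^k]\ge2\Phi\Big(\frac{z_2-z_1}{2}\Big)-1-o(1).
\]
\end{Theo}

For $z_1=1$ and $z_2=\sqrt k$ the bound tends to one. For the range
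$I=(0.001,0.3)$ examined in \cite{kb}, its limit is about $0.74$. The theorem
carries over to sparse graphs with $p\gg n$.

\begin{Coro}\label{highdim}
For each $a\ge1$ there are distributions with $p_n=\lceil n^a\rceil$, satisfying
(A1)--(A3) with $b=2/3$, such that the lexicographic version has
$\PP[N\ge\exp(cn^{1/3})]\to1$ for an absolute constant $c>0$.
\end{Coro}

\noindent
\textbf{Remark 2.} The distributions in Theorem \ref{robust} and Corollary
\ref{highdim} contain pairs of almost identical variables, so they violate
(A4). They withstand sampling noise. We make no claim about independent noise
added to every entry of the data, which is the model of \cite{ls}.

\medskip
All constructions exploit that different tests use exactly the same critical
value. This is essential.

\begin{Proposition}\label{jitter}
Fix a data set and a version. At the visit of $(i,j)$ on level $\ell$, replace
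$z(\alpha)$ by $z(\alpha)+\upsilon_{\ell,i,j}$, where the $\upsilon_{\ell,i,j}$
are independent, uniform on $[0,\delta]$, and drawn once for all $\alpha$. Then
the expected number of different outputs for $z_1<z(\alpha)<z_2$ is at most
$1+p^3(z_2-z_1)/\delta$.
\end{Proposition}

\section{A numerical example}

Three variables already show the effect that we iterate. Let $n=50$,
$\hat\rho_{1,2}=0.35$ and $\hat\rho_{1,3}=\hat\rho_{2,3}=0.30$. Then
$\hat\rho_{1,2|3}\approx0.286$ and
$\hat\rho_{1,3|2}=\hat\rho_{2,3|1}\approx0.218$. Table \ref{tab} lists the
path. At $\alpha\approx0.034$, the edges at node 3 begin to survive level 0.
Node 3 thereby becomes available for conditioning, and the edge $1-2$
disappears.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|}
\hline
$\alpha$ & edges found\\
\hline
below 0.012 & none\\
0.012 to 0.034 & $1-2$\\
0.034 to 0.046 & none\\
0.046 to 0.133 & $1-2$\\
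above 0.133 & all three\\
\hline
\end{tabular}
\caption{Path of the stable version for $p=3$, $n=50$; endpoints rounded.}
\label{tab}
\end{table}

\section{Conclusions}

The assumptions that make the PC-algorithm consistent do not make it
insensitive to $\alpha$. In the worst case, the number of different outputs is
within a polynomial factor of the number of possible tests. Correct and very
poor outputs can also be interleaved exponentially often. For fixed $p$ and
large $n$, the stable version offers no protection against either effect.

We have not closed the gap of order $p^3$ between Proposition \ref{upper} and
Theorem \ref{long}(a). We also do not know whether an analogue of Theorem
\ref{robust} holds for the stable version or under (A4).

\section{Proofs}\label{proofs}

\subsection{Auxiliary results}

\subsubsection{Partial correlations on two scales}

\begin{Lemma}\label{scales}
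Split the nodes into $B$ and $W$, and consider Gaussian distributions indexed
by small $\eps>0$. Assume that the $X_b$, $b\in B$, are independent standard
normal, that $\Cov(X_i,X_b)=\eps A_{ib}+O(\eps^2)$ for $i\in W$, and that
\[
\Cov(X_W\mid X_K)=\mathrm{Id}+\eps^2g^K+\eps^4\Delta^K+O(\eps^6)
\quad\mbox{for all }K\subseteq B.
\]
Fix $y\in\R$ and let $\tau=\eps^2-\eps^4y+O(\eps^6)$. For small $\eps$, the
following population decisions hold with strict inequalities.
\begin{enumerate}
\item[(i)] If $A_{ib}\ne0$, every test of $i,b$ rejects.
\item[(ii)] Let $i,j\in W$, $K\subseteq B$ and $S\subseteq W\setminus\{i,j\}$.
The test of $i,j$ given $K\cup S$ accepts if $|g^K_{ij}|<1$ and rejects if
$|g^K_{ij}|>1$.
\item[(iii)] If $g^K_{ij}=1$, call this test \emph{critical} and define its
\emph{load} as
\[
\tfrac12(g^K_{ii}+g^K_{jj})-\Delta^K_{ij}+\sum_{s\in S}g^K_{is}g^K_{sj}.
\]
It accepts if the load is above $y$ and rejects if the load is below $y$.
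\end{enumerate}
\end{Lemma}
Proof: All off-diagonal covariances are $O(\eps)$. Hence
$\rho_{i,b|C}=\eps A_{ib}+O(\eps^2)$, which gives (i). Taking a Schur
complement, the covariance of $i,j$ given $K\cup S$ is
\[
\eps^2g^K_{ij}+\eps^4\Big(\Delta^K_{ij}-\sum_{s\in S}g^K_{is}g^K_{sj}\Big)
+O(\eps^6),
\]
and the conditional variance of $i$ is $1+\eps^2g^K_{ii}+O(\eps^4)$. This gives
(ii). For a critical test it gives
$\rho_{i,j|K\cup S}=\eps^2-\eps^4\cdot\mathrm{load}+O(\eps^6)$, and hence
(iii).\hfill$\Box$

\subsubsection{From the population to the sample}\label{transfer}

We prove Theorems \ref{long} and \ref{alternate} for the population version,
using finitely many values of $y$. The only decisions we use are those in
Lemma \ref{scales} and the acceptance of d-separations in the given DAG. All
other tests may be answered arbitrarily.

Fix a small $\eps$. Since the inequalities are strict, we can perturb the
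parameters to obtain faithfulness without changing these decisions. In Theorem
\ref{long} we use the complete DAG for this. To a threshold $\tau$ associate
the level with $z(\alpha)=\sqrt n\artanh\tau$. Sample partial correlations are
consistent, so (\ref{test}) reproduces all the decisions with probability
tending to one.

For the last claim of Theorem \ref{long}, fix $\alpha_0\in I$ and put
$\eps^2=z(\alpha_0)/\sqrt n$. Take data whose sample covariance is exactly the
constructed matrix. The levels given by $z(\alpha)=\sqrt n(\eps^2-\eps^4y)$ tend
to $\alpha_0$. At these levels, (\ref{test}) compares $|\hat\rho_{i,j|C}|$ with
\[
\tanh\big(z(\alpha)/\sqrt{n-|C|-3}\big)=\eps^2-\eps^4y+O(\eps^6),
\]
so Lemma \ref{scales} applies directly.

\subsubsection{Binary expansions}

For $T\subseteq\{1,\ldots,k\}$ write $w_l=2^{-l}$, $w(T)=\sum_{l\in T}w_l$ and
$T_{<l}=\{h\in T:h<l\}$.

\begin{Lemma}\label{binary}
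\begin{enumerate}
\item[(i)] If $l\notin T$, then $w_l+w(T_{<l})\ge w(T)+2^{-k}$.
\item[(ii)] Let $l\in T$ and $S\subseteq\{1,\ldots,l-1\}$. If $|T_{<h}|\ge|S|$
for every $h\in S\setminus T$, then $w_l+w(S)\le w(T)$.
\end{enumerate}
\end{Lemma}
Proof: Claim (i) follows from $\sum_{l<h\le k}w_h=w_l-2^{-k}$. Claim (ii) is
clear if $S\subseteq T$. Otherwise let $h=\min(S\setminus T)$. Then
$S_{<h}\subseteq T_{<h}$ and $|S_{<h}|<|S|\le|T_{<h}|$, so there is some
$t\in T_{<h}\setminus S$. The weights with index at least $h$ sum to less than
$w_t$. Thus $w_l+w(S)<w(S_{<h})+w_t\le w(T)$.\hfill$\Box$

\subsection{Proof of Theorem \ref{long}}

\subsubsection{Part (a)}\label{parta}

\emph{Construction.} Let $\kappa=\lceil\log_2p\rceil$ and $k=p-1-\kappa$, so
that $k\le2^\kappa$ and $2^k\ge2^p/(4p)$. The set $B$ consists of \emph{keys}
$b_1,\ldots,b_\kappa$. The set $W$ consists of a \emph{hub} $0$ and
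\emph{digits} $1,\ldots,k$. For $K\subseteq B$ put
\[
v(K)=3\sum_{j:\,b_j\in K}(2^\kappa+2^{j-1}).
\]
The values of different sets differ by at least 3, and a set of larger
cardinality has a larger value. Choose $K_1,\ldots,K_k$ with strictly increasing
values $v_l=v(K_l)$. Then $|K_1|\le\cdots\le|K_k|$.

We use the covariance matrix
\[
\begin{pmatrix}\mathrm{Id}&\eps A^{\top}\\ \eps A&\mathrm{Id}+\eps^2\Gamma
\end{pmatrix},
\]
which is positive definite for small $\eps$. For this matrix,
$g^K_{ij}=\Gamma_{ij}-\sum_{b\in K}A_{ib}A_{jb}$ and $\Delta^K=0$. With
$\lambda=(2\kappa)^{-1/2}$, define $A$ and the symmetric matrix $\Gamma$ by
\begin{gather*}
A_{lb}=\lambda,\qquad A_{0b}=-v(\{b\})/\lambda,\qquad
\Gamma_{00}=0,\qquad\Gamma_{0l}=1-v_l,\\
\Gamma_{hl}=\lambda^2|K_l|+\frac{w_h}{1+v_l-v_h}\qquad(1\le h<l\le k).
\end{gather*}
Finally choose $\Gamma_{ll}$ such that $g^{K_l}_{00}+g^{K_l}_{ll}=2w_l$.

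\medskip\noindent
\emph{The tests.} Edges between the hub and the keys are never deleted. Edges
between digits are deleted at level 0, since $0<\Gamma_{hl}<1$. We have
$g^K_{0l}=1+v(K)-v_l$. So the test of $0,l$ given $K\cup S$ is critical for
$K=K_l$ and rejects for every other $K$.

Consider the load for $K=K_l$. A digit $h<l$ in $S$ contributes exactly $w_h$. A
digit $h>l$ in $S$ contributes
\[
(1+v_l-v_h)\Big(\lambda^2(|K_h|-|K_l|)+\frac{w_l}{1+v_h-v_l}\Big)<0.
\]
Therefore
\begin{equation}\label{load}
\mathrm{load}\le w_l+w(S_{<l}),\quad\mbox{with equality if }S=S_{<l}.
\end{equation}

\medskip\noindent
\emph{The run.} Fix $T\subseteq\{1,\ldots,k\}$, let $y=w(T)+2^{-k-1}$ and put
$L_l=|K_l|+|T_{<l}|$. We show by induction on $\ell$:
\begin{quote}
After level $\ell$, every $l\in T$ is adjacent to the hub, and no $l\notin T$
with $L_l\le\ell$ is.
\end{quote}
The statement is trivial for $\ell=-1$. Consider a critical test of $0,l$ with
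$l\in T$, performed at level $\ell$. If it is run from $l$, then $S$ is empty.
In either case, all members of $S$ were adjacent to the hub at the start of the
level. By the induction hypothesis, each $h\in S_{<l}\setminus T$ satisfies
\[
|K_h|+|T_{<h}|=L_h\ge\ell\ge|K_l|+|S_{<l}|,
\]
and so $|T_{<h}|\ge|S_{<l}|$. By (\ref{load}) and Lemma \ref{binary}(ii), the
load is at most $w(T)<y$. Thus all of $T$ survives the level.

Now let $l\notin T$ and $L_l=\ell$. The set $K_l\cup T_{<l}$ has size $\ell$ and
lies in $adj(0)$ throughout the level. Its load exceeds $y$, by (\ref{load}) and
Lemma \ref{binary}(i). So the edge $0-l$ is gone by the end of the level. This
completes the induction.

Since $L_l\le p-2$ for all $l$, the digits adjacent to the hub in the output are
exactly those in $T$. This gives $2^k$ different outputs.\hfill$\Box$

\subsubsection{Part (b)}

Keys would take up room in the conditioning sets, so we use a fresh copy of the
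digits at each level instead. Let $B=\emptyset$, with covariance matrix
$\mathrm{Id}+\eps^2\Gamma$. There are hubs $i=0,\ldots,k-1$ and digits $(u,l)$,
$1\le l\le k$, in layers $u=0,\ldots,m$. In the variable order the hubs come
first, then the layers $m,m-1,\ldots,0$, and then any remaining nodes.

Put $r_u=2(m+1-u)$ and $\gamma=1/(2m+2)$. Up to symmetry, the only entries of
$\Gamma$ that may be non-zero are
\begin{align*}
\Gamma_{i,(u,l)}&=1,&\Gamma_{(u-1,h),(u,l)}&=\gamma(r_u+w_h\ind\{h<l\}),\\
\Gamma_{ii}&=2\gamma i2^{-k}/k,&\Gamma_{(u,l),(u,l)}&=2\gamma(w_l-ur_u).
\end{align*}
Only edges between a hub and a digit can survive level 0. All tests of such edges
are critical. The test of $i,(u,l)$ given $S$ accepts or rejects according to
whether
\begin{equation}\label{load2}
w_l-ur_u+\sum_{(u-1,h)\in S}(r_u+w_h\ind\{h<l\})
+\sum_{(u+1,h)\in S}(r_{u+1}+w_l\ind\{l<h\})
\end{equation}
is above or below $y_i=y/\gamma-i2^{-k}/k$.

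Suppose that $w(T)<y_i<w(T)+2^{-k}$, where $T=\{t_1<t_2<\cdots\}$ has at least
$m+1$ elements. We show by induction on $u$:
\begin{quote}
After level $u$, the neighbors of hub $i$ in layer $u$ are $t_1,\ldots,t_{u+1}$
and all $l>t_{u+1}$.
\end{quote}
Let $|S|\le u$, and let $S$ have $j<u$ members in layer $u-1$. Every other member
contributes at most $r_u-1$ to (\ref{load2}). Hence (\ref{load2}) is at most
$\sum_{h\le l}w_h-(u-j)<0$, and the test rejects. Up to level $u$, the edge
between $i$ and $(u,l)$ can thus be deleted only by conditioning on exactly $u$
digits of layer $u-1$. For $u\ge1$, such a test must be run from $i$.

The digits available for this are those left after level $u-1$. In the stable
version this holds by definition. In the lexicographic version, hub $i$ visits
layer $u$ before any of its edges to layer $u-1$ is examined on that level. By the
induction hypothesis, the largest value of (\ref{load2}) is therefore
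\[
w_l+w(\{t_1,\ldots,t_u\}_{<l}).
\]
For $l>t_{u+1}$ this is below $w(T)$. For $l\le t_{u+1}$ it equals
$w_l+w(T_{<l})$, which is below $y_i$ if $l\in T$ and, by Lemma \ref{binary}(i),
above $y_i$ otherwise. This completes the induction.

Now take $T\subseteq\{1,\ldots,k-1\}$ with $|T|=m+1$, take $0\le j<k$, and let
\[
y=\gamma\big(w(T)+(j+\tfrac12)2^{-k}/k\big).
\]
For hubs $i\le j$, the claim applies with $T$. For hubs $i>j$, it applies with the
set obtained from $T$ by replacing $t_{m+1}$ by $t_{m+1}+1,\ldots,k$, which has
weight $w(T)-2^{-k}$. So in the output, $T$ consists of the first $m+1$ neighbors
of hub 0 in layer $m$, and exactly $j+1$ hubs are adjacent to $(m,t_{m+1})$. The
$k\binom{k-1}{m+1}$ choices of $(T,j)$ thus give different outputs.\hfill$\Box$

\subsection{Proof of Theorem \ref{alternate}}

We store the first $k-1$ binary digits in false edges, which disappear after they
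have been used. The last digit is stored in many true edges.

\medskip\noindent
\emph{Construction.} Let $H=\lceil5k/\eta\rceil$. The set $W$ contains $H$ hubs,
one digit of each rank $l=1,\ldots,k-1$, and $H$ digits of rank $k$. We identify
digits of rank below $k$ with their ranks. The set $B$ contains keys
$b_1,\ldots,b_k$ and further nodes $f_1,\ldots,f_k$ and $c_0,\ldots,c_{k-1}$.
These are $2H+4k-1\le16k/\eta\le p$ nodes. Any remaining nodes are isolated and
lose their edges at level 0.

Put $\phi_1=\cdots=\phi_{k-1}=3$ and $\phi_k=4-3k$. These numbers sum to 1, and
every non-empty proper subsum has absolute value at least 2. Let $\lambda>0$ be
small and $\beta_l=\lambda^{l-k}$. The entries of $A$ are zero except as follows.
\begin{itemize}
\item A hub has entry $\lambda$ at every $b_j$ and every $f_j$.
\item A digit of rank $k$ has entry $1/\lambda$ at $b_k$ and $\lambda$ at $c_0$.
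\item The digit $l<k$ has entry $\beta_l/\lambda$ at $b_l$, entry
$\phi_j/\lambda$ at each $f_j$, and entry $w_l/(\lambda\beta_l)$ at $c_0$. Its
entries at $c_1,\ldots,c_{k-1}$ are chosen such that
$(AA^\top)_{hl}=w_h/\beta_h$ for all $h<l<k$.
\end{itemize}
The last choice is possible because a symmetric matrix with prescribed
off-diagonal entries and a large diagonal is a Gram matrix.

Let $E_{xi}=1$ if $x$ has rank $k$ and $i$ is a hub, and $E_{xi}=0$ otherwise. The
$X_b$ are independent standard normal, and
\[
X_W=\eps AX_B+\eps^2EX_W+e,\qquad e\sim{\cal N}(0,\mathrm{Id}+\eps^2D),
\]
with $e$ independent of $X_B$. The diagonal matrix $D$ vanishes at the hubs and is
specified below for the digits. The DAG has an edge for every non-zero entry of $A$
or $E$. There are $H^2$ edges from $E$, and at most
$2kH+2H+2k^2\le5kH\le\eta H^2$ edges from $A$. By Lemma \ref{scales}(i), the latter
are never deleted.

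Put $G^K=D+\sum_{b\notin K}A_{\cdot b}A_{\cdot b}^\top$. Since $E^2=0$,
\[
\Cov(X_W\mid X_K)=(\mathrm{Id}+\eps^2E)(\mathrm{Id}+\eps^2G^K)
(\mathrm{Id}+\eps^2E^\top).
\]
Thus $g^K=G^K+E+E^\top$ and $\Delta^K=EG^K+G^KE^\top+EE^\top$. For a digit $x$ of
rank $l$, choose $D_{xx}$ such that $g^{\{b_l\}}_{xx}=2w_l$. Then
$g^K_{xx}\le2w_l$ whenever $b_l\in K$.

\medskip\noindent
\emph{The tests.} Below, $O(\cdot)$ refers to $\lambda\to0$ with $k$ and $H$ fixed.
For hubs $i,i'$ (possibly equal) and a digit $x$, both $g^K_{ii'}$ and
$\Delta^K_{ix}$ are $O(\lambda^2)$. For digits of ranks $h<l$, the entry of
$g^\emptyset$ is $w_h/\beta_h<1$. So level 0 deletes all edges between two hubs and
between digits of different ranks. It also deletes those between a hub and a node
$c_j$, as these are d-separated.

For a hub $i$ and a digit $x$ of rank $l$,
\[
g^K_{ix}=\beta_l\ind\{b_l\notin K\}+
\begin{cases}\sum_{j:\,f_j\notin K}\phi_j,&l<k,\\ 1,&l=k.\end{cases}
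\]
Hence the test of $i,x$ rejects, with two exceptions. It is critical if $b_l\in K$
and either $l=k$ or $K$ contains no $f_j$. It accepts if $l<k$ and $K$ contains
$b_l$ and all $f_j$, which cannot happen before level $k+1$.

Consider a critical test that is actually performed. We bound the contribution
$g^K_{is}g^K_{sx}$ of each $s\in S$. If $s$ is a hub or has the same rank as $x$,
one factor is 1 and the other is $O(\lambda^2)$. If $s$ has rank $h\ne l$, the test
is run from $i$, so $K$ contains no $c_j$. Then $K$ contains no common parent of
$s$ and $x$, and $g^K_{sx}=g^\emptyset_{sx}$. Moreover
$g^K_{is}=\beta_h\ind\{b_h\notin K\}+O(1)$. The contribution is therefore
$w_h\ind\{b_h\notin K\}+O(\lambda)$ if $h<l$, and
$O(\beta_h/\beta_l)=O(\lambda)$ if $h>l$.

Write $S_{<l}$ for the digits of rank below $l$ in $S$. We have shown that
\[
\mathrm{load}\le w_l+w(S_{<l})+O(\lambda),
\]
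with equality up to $O(\lambda)$ if $K=\{b_l\}$. Fix $\lambda$ so small that these
errors are below $2^{-k-1}$, and then take $\eps$ small.

\medskip\noindent
\emph{The run.} Let $y=w(T)+2^{-k-1}$. For each hub, the induction of section
\ref{parta} applies on the levels $\ell\le k$, with $K_l=\{b_l\}$ and
$L_l=1+|T_{<l}|\le k$. After level $k$, each hub is therefore adjacent to exactly
those digits whose rank is in $T$.

If $k\notin T$, all $H^2$ edges from $E$ have been lost, and at most a fraction
$\eta$ of the true edges remains. If $k\in T$, every later critical test of such an
edge has $S_{<k}\subseteq T$ and rejects. So no true edge is ever deleted. Each
non-adjacent pair is d-separated by the parents of one of its two nodes, and these
parents stay adjacent to that node. Hence every false edge is deleted, and the
output is the true skeleton.

Finally, $\alpha$ increases with $y$. When the sets $T$ are listed by increasing
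$w(T)$, the cases $k\notin T$ and $k\in T$ alternate, starting with
$T=\emptyset$.\hfill$\Box$

\subsection{Proof of Theorem \ref{robust}}

\subsubsection{The model and a good event}

Let $U_1,\ldots,U_k,\xi_1,\ldots,\xi_k,\omega,\omega'$ be independent standard
normal; we call them the basic variables. Put $\mu=(z_1+z_2)/2$ and
$\theta=\mu\sqrt{(k+1)/n}$, so that $\theta\to0$. Define
\begin{gather*}
Y=\omega+k^{-1/2}\sum_hU_h,\qquad
X_0=\theta\omega+\sum_hU_h+\sum_h\xi_h+\omega',\\
Y_l=Y-\tfrac12\eps^l\xi_l,\qquad X_l=U_l+\eps^lY_l\qquad(1\le l\le k).
\end{gather*}
The observed variables are $X_0,X_1,\ldots,X_k,U_1,\ldots,U_k,Y$, in this order.
They follow a linear structural equation model with the $5k+1$ edges $U_l\to Y$,
$U_l\to X_l$, $Y\to X_l$, and one edge from every other node to $X_0$. We call
$\{U_l,X_l\}$ the $l$th \emph{pair}. The plan is to fix the sample of the basic
variables and let $\eps\to0$.

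Let ${\cal E}_1$ be the event that the sample covariance matrix of the basic
variables is within $\gamma=1/(50k)$ of the identity in operator norm. The singular
values of a standard Gaussian $(n-1)\times p$ matrix lie within $\sqrt p+t$ of
$\sqrt{n-1}$ with probability at least $1-2e^{-t^2/2}$ \cite[Th.~II.13]{ds}. Taking
$t=\sqrt p$ and $C_0$ large gives $\PP[{\cal E}_1]\to1$.

A partial variance is a minimum of variances of linear combinations. On
${\cal E}_1$, each sample partial variance is therefore within a factor
$1\pm\gamma$ of its population value. By polarization, the partial covariances of
any linear combinations $Q,Q'$ of the basic variables, given any set of such
combinations, satisfy
\begin{equation}\label{sandwich}
|\hat\sigma_{QQ'}-\sigma_{QQ'}|\le\gamma(\sigma_{QQ}\sigma_{Q'Q'})^{1/2},
\quad\mbox{and hence}\quad|\hat\rho-\rho|\le4\gamma.
\end{equation}

Let ${\cal E}_2$ be the event that for every $l$ there is an $h\ne l$ with
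$\sqrt{n-3}\,|\artanh\hat\rho_{U_l,U_h}|<z_1$. Given the sample of $U_l$, these
$k-1$ inequalities are independent, and their probabilities are bounded away from
zero. A union bound over $l$ gives $\PP[{\cal E}_2]\to1$.

Let $f_0$ be the sample partial correlation of $X_0$ and $Y$ given
$U_1,\ldots,U_k$, and put $\zeta=\sqrt{n-k-3}\,\artanh f_0$. By Fisher's theorem
\cite{fisher}, $f_0$ is distributed as an ordinary sample correlation of $n-k$
observations, here with population value $\mu/\sqrt{n+\mu^2}$. Since
$\mu\le\sqrt k$ and $n\ge C_0k^3$, asymptotic normality of the z-transform shows
that $\zeta-\mu$ converges in distribution to ${\cal N}(0,1)$. The event
\[
{\cal E}={\cal E}_1\cap{\cal E}_2\cap\{z_1<\zeta<z_2\}
\]
does not involve $\eps$ and has probability $2\Phi((z_2-z_1)/2)-1+o(1)$.

We show below that, for large $k$ and every sample in ${\cal E}$, we have
$N(I)\ge2^k$ for all sufficiently small $\eps$. By Fatou's lemma, some non-random
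$\eps$ then gives $\PP[N(I)\ge2^k]\ge\PP[{\cal E}]-1/k$. A small perturbation of the
parameters makes the distribution faithful and changes the law of the sample by at
most $1/k$ in total variation. This proves the theorem.

From now on, variables are identified with their centered sample vectors, and the
inner product is the sample covariance.

\subsubsection{Tests that reject}

For a set $S$ of observed variables other than $X_0$, let $D(S)$ consist of the
indices of the pairs contained in $S$, together with $k+1$ if $Y\in S$. Let
${\cal B}(S)$ consist of
\begin{itemize}
\item $U_h$, for every pair $h$ that meets $S$;
\item $Y$, if $D(S)\ne\emptyset$;
\item $\xi_h$, for every $h\in D(S)$ except the largest.
\end{itemize}
The span of $S$ has a basis converging to ${\cal B}(S)$ as $\eps\to0$. Indeed,
$X_h\to U_h$, and the $h$th pair spans the same plane as $U_h$ and $Y_h$. With
$Y_{k+1}=Y$ and $h^*=\max D(S)$, we have $Y_{h^*}\to Y$ and
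$2\eps^{-h}(Y_{h^*}-Y_h)\to\xi_h$ for $h<h^*$.

Adding a variable $V$ to $S$ adds exactly one vector $Q$ to ${\cal B}(S)$. Now
$1-\hat\rho^2_{X_0,V|S}$ is the ratio of the squared distances from $X_0$ to the
spans of $S\cup\{V\}$ and of $S$. Hence
\[
|\hat\rho_{X_0,V|S}|\to|\hat\rho_{X_0,Q|{\cal B}(S)}|\qquad(\eps\to0).
\]
Let $j$ be the number of pairs missed by $S$. The population partial covariance of
$X_0$ and $Q$ given ${\cal B}(S)$ is
\[
\begin{cases}
1,&Q=\xi_h,\mbox{ or }Q=U_h\mbox{ and }Y\notin{\cal B}(S),\\
(1-\theta/\sqrt k)/(1+j/k),&Q=U_h\mbox{ and }Y\in{\cal B}(S),\\
\theta+j/\sqrt k,&Q=Y.
\end{cases}
\]
Call the test \emph{special} if $Q=Y$ and $j=0$. In that case $S$ consists of
exactly one member of each pair, so $|S|=k$.

The variances of $X_0$ and $Q$ are at most $3k$ and 2. So for large $k$, every
other test has $\rho_{X_0,Q|{\cal B}(S)}\ge1/(3k)$. By (\ref{sandwich}),
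$|\hat\rho_{X_0,V|S}|\ge1/(4k)$ for small $\eps$. The statistic in (\ref{test}) is
then at least $\sqrt{n-2k-3}/(4k)>\sqrt k\ge z_2$. Thus for $\alpha\in I$, only
special tests can delete an edge at $X_0$.

On ${\cal E}_2$ and for small $\eps$, each $X_l$ with $l\ge1$ loses its edges to
both members of some other pair at level 0. No special test is therefore run from
$X_l$. The edge between $X_0$ and $X_l$ is decided at the single visit of
$(X_0,X_l)$ on level $k$. These are the first $k$ visits of that level, in the
order $l=1,\ldots,k$.

\subsubsection{The special tests}

Let $F(v_1,\ldots,v_k;v)$ be the sample partial correlation of $X_0$ and $v$ given
$v_1,\ldots,v_k$. It is smooth near $(U_1,\ldots,U_k;Y)$, where it equals $f_0$, and
$f_0>0$ on ${\cal E}$. At this point, let $-s_h$ be its derivative with respect to
$v_h$ in direction $Y$. Let $s_l'$ be its derivative with respect to $v$ in
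direction $\xi_l$.

Denote residuals from the regression on $U_1,\ldots,U_k$ by bars, and let
$\hat\beta_h$ be the coefficient of $U_h$ in the regression of $X_0$. Replace $U_h$
by $U_h+tY$. Modulo the new span, $X_0$ equals
$\bar X_0-t\hat\beta_h\bar Y+O(t^2)$, and $Y$ is a positive multiple of $\bar Y$.
The projections of $\bar X_0$ and $\bar Y$ on the new span are $O(t)$, so they
affect inner products only by $O(t^2)$. Differentiating the cosine gives
\[
s_h=\hat\beta_h(1-f_0^2)\frac{\|\bar Y\|}{\|\bar X_0\|},\qquad
s_l'=\frac{\langle\bar X_0,\bar\xi_l\rangle}{\|\bar X_0\|\,\|\bar Y\|}
-f_0\frac{\langle\bar Y,\bar\xi_l\rangle}{\|\bar Y\|^2}.
\]
By (\ref{sandwich}), each of $\hat\beta_h$, $\|\bar Y\|$ and
$\langle\bar X_0,\bar\xi_l\rangle$ is $1+O(k^{-1/2})$. Also, $f_0$ and
$\langle\bar Y,\bar\xi_l\rangle$ are $O(1/k)$, and $\|\bar X_0\|=O(\sqrt k)$. So all
$s_h$ and $s_l'$ equal $(1+O(k^{-1/2}))/\|\bar X_0\|$. For large $k$,
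\begin{equation}\label{slopes}
0<s_l'/2<s_l\quad\mbox{for all }l.
\end{equation}

For $J\subseteq\{1,\ldots,k\}$, let $S_J=\{X_h:h\in J\}\cup\{U_h:h\notin J\}$ and
$f(J)=\hat\rho_{X_0,Y|S_J}$. For $l\notin J$, let
$f_l(J)=\hat\rho_{X_0,X_l|S_J}$. This equals $\hat\rho_{X_0,Y_l|S_J}$ because
$U_l\in S_J$. Change one argument of $F$ at a time and apply the mean value
theorem. For every $T\subseteq\{1,\ldots,k\}$, as $\eps\to0$,
\begin{equation}\label{diff}
\begin{split}
f_l(J)-f(T)={}&\sum_{h\in T\setminus J}\eps^h(s_h+o(1))
-\sum_{h\in J\setminus T}\eps^h(s_h+o(1))\\
&-\tfrac12\eps^l(s_l'+o(1)).
\end{split}
\end{equation}
Pairs on which $J$ and $T$ agree contribute nothing, not even an error term. This
is why the sampling noise does no harm.

Fix $T$ and choose $\alpha$ with $z(\alpha)=\sqrt{n-k-3}\,\artanh f(T)$. All $f(T)$
and $f_l(J)$ tend to $f_0$. So for small $\eps$ they are positive and
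$\alpha\in I$. The special test of $X_0,X_l$ given $S_J$ accepts exactly if
$f_l(J)\le f(T)$.

Suppose inductively that the survivors among $X_1,\ldots,X_{l-1}$ are indexed by
$T_{<l}$. At the visit of $(X_0,X_l)$, the available $J$ are the subsets of
$T_{<l}\cup\{l+1,\ldots,k\}$. If $J$ omits an element of $T_{<l}$, the smallest such
element dominates (\ref{diff}) and the test rejects. For all other available $J$,
\[
f_l(J)-f(T)=\eps^l\big(s_l\ind\{l\in T\}-s_l'/2+o(1)\big).
\]
By (\ref{slopes}), the edge survives if and only if $l\in T$. Thus every $T$ occurs
as the index set of the neighbors of $X_0$ among $X_1,\ldots,X_k$, and
$N(I)\ge2^k$.\hfill$\Box$

\subsection{Proof of Corollary \ref{highdim}}

Apply Theorem \ref{robust} with $k=\lfloor(n/C_0)^{1/3}\rfloor$, $z_1=\sqrt k/2$ and
$z_2=\sqrt k$. Append $p_n-2k-2$ independent variables. The maximal degree is
$2k+1$, so (A1)--(A3) hold with $b=2/3$.

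The sample correlation of two independent Gaussian variables is distributed as a
coordinate of a uniform unit vector in $\R^{n-1}$. Hence
$\PP[|\hat\rho|>t]\le2e^{-(n-1)t^2/2}$, and for large $n$ its statistic in
(\ref{test}) exceeds $z_1$ with probability at most $2e^{-k/10}$. Since
$p_n^2e^{-k/10}\to0$, with probability tending to one all appended nodes are
isolated after level 0, for all $\alpha\in I$. They then have no influence on the
run.\hfill$\Box$

\subsection{Proof of Proposition \ref{jitter}}

There are at most $p^3$ visits. Before a given visit, $(z_1,z_2)$ is divided into
intervals on each of which the run so far does not depend on $z=z(\alpha)$. This
division is independent of the variable $\upsilon$ belonging to the visit.

On such an interval $J$, either nothing is tested, or the edge is deleted exactly if
$z+\upsilon\ge M_J$. Here $M_J$ is the smallest available test statistic, which is
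also independent of $\upsilon$. So $J$ has to be split in two with probability at
most $|J|/\delta$. Summing over $J$, each visit adds at most $(z_2-z_1)/\delta$
intervals in expectation.\hfill$\Box$

\end{document}
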